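# SFM: a soft forest method for learning personal models in nearly linear time and almost-linear communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a network can learn personal models by minimizing their own convex losses plus a quadratic penalty on disagreement between neighbors. For vector-valued models and general losses, the cost per link of known methods grows polynomially with either a condition number $\kappa$ or the number $n$ of agents. We show that this growth is unnecessary on every weighted network. For models in $\mathbb R^p$, a network with edge set $\mathcal E$, and accuracy $\varepsilon$, our method runs in time $|\mathcal E|\,\mathrm{poly}(p,\log(n\kappa/\varepsilon))$. For every fixed $d$, an asynchronous version uses $|\mathcal E|\,\kappa^{1/d}\,\mathrm{poly}(p,\log(n\kappa))\log(1/\varepsilon)$ single-neighbor interactions. Both results rest on a reduction that replaces the network by a shallow forest of overlapping clusters. The agents build the forest themselves, and it works for all losses at once.

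## I. The cost of learning personal models

A connected undirected network has $n\ge2$ agents, edge set $\mathcal E$, hop diameter $\Delta$, and symmetric weights $W_{ij}\ge0$ that vanish off $\mathcal E$. Agent $i$ holds a loss $f_i:\mathbb R^p\to\mathbb R$. The agents want to minimize

$$F(\theta)=\tfrac12\mathcal D(\theta)+\sum_{i=1}^n f_i(\theta_i),\qquad \mathcal D(\theta)=\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2. \tag{1}$$

As in Almeida and Xavier [1], each loss is strongly convex, with modulus $m$, and has an $M$-Lipschitz gradient. Put

$$w=\max_i\sum_jW_{ij},\qquad \kappa\ge\max\{2,(M+2w)/m\},\qquad \Lambda=\log_2(n\kappa).$$

For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* satisfies $F(\theta)-F^*\le\varepsilon(F(0)-F^*)$. In an *interaction*, two neighbors exchange $O(p)$ numbers. An *epoch* is a period in which every link is activated at least once. The agents have distinct identifiers and know $n$, $m$ and $\kappa$. Arithmetic is exact.

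We ask how many interactions, and how much computation, an $\varepsilon$-solution requires.

**Closest related works.** Vanhaesebrouck et al. [2] treat (1) by gossip for quadratic losses and by ADMM in general. DJAM [1] extends the gossip method to the losses above. Its analysis gives a contraction by $w/(w+m)$ per epoch, hence about $|\mathcal E|\kappa$ interactions.

Acceleration gives about $|\mathcal E|\sqrt\kappa$ [3], [4]. More precisely, Sadiev et al. [4] use about $\min\{\sqrt{w/m},\sqrt{\chi M/m}\}$ rounds over all links, where $\chi$ is the condition number of the Laplacian. They prove a matching lower bound on rounds for linear-span methods in unrestricted dimension.

Fast Laplacian solvers [5]–[7] handle quadratic losses. For other losses, an accelerated method calls such a solver about $\sqrt{M/m}$ times, and an interior point method about $\sqrt{np}$ times. Better bounds are known in three settings:

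- **Scalar models.** Chen, Peng and Wang [8] obtain nearly linear sequential time for a class of piecewise quadratic losses. Almost-linear flow algorithms [9] cover other scalar losses with suitable barriers. Vladu [10] needs about $n^{1/3}$ linear solves for nonnegativity constraints.
- **Small treewidth.** Dong, Lee and Ye [11] obtain nearly linear sequential time, given explicit barriers.
- **Oracle calls alone.** Dong et al. [12] need a nearly linear number of gradient evaluations, but do not obtain such a bound on time or communication.

**Contributions.** We give a method, SFM, for arbitrary networks, weights and vector-valued losses satisfying the assumptions above.

Theorem 1 shows that $|\mathcal E|B\log(1/\varepsilon)$ interactions suffice, including all preprocessing, where

$$B=(p\Lambda)^{O(1)}\,2^{O\left(\sqrt{\log\kappa\,\log(p\Lambda)}\right)}. \tag{2}$$

If $p=n^{o(1)}$ and $\kappa$ and $1/\varepsilon$ are polynomial in $n$, this is $n^{o(1)}$ interactions per link on average. If the agents cannot choose which links are activated, as in [1], then $(\sqrt n+\Delta)B\log(1/\varepsilon)$ epochs suffice. For comparison, about $\sqrt n+\Delta$ rounds are necessary in the worst case even for Laplacian systems, with messages of logarithmic length [7]. Our bounds depend on $p$, so they do not conflict with [4].

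Theorem 2 shows that $|\mathcal E|\,\mathrm{poly}(p,\log(n\kappa/\varepsilon))$ operations suffice sequentially. The same bound holds for interactions on networks of polylogarithmic diameter.

Unlike DJAM, SFM needs global parameters, and its agents wait for replies. We do not know whether the exponential factor in (2) can be removed on networks of large diameter.

**Other related work.** Our forest is an analogue, for quadratic energy, of Räcke's decomposition [13]. It is used in the manner of multilevel preconditioners [14]. Clustering by smoothed random vectors is a heuristic from algebraic multigrid [15]. Lemma 2 uses a discrete form of Moser's estimate for logarithms of positive supersolutions [16]. Preconditioning the penalty while keeping the losses intact follows [8].

Section V adapts robust path following [17] and its lazy implementation on trees [11], using the entropic smoothing of [18] in place of explicit barriers. The main new ingredient is Lemma 3, which makes tree methods applicable to (1) on every network.

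## II. SFM

Below, $C$ denotes an absolute constant that may change between occurrences. Let $L$ be the Laplacian, $(Lx)_i=\sum_jW_{ij}(x_i-x_j)$. For $\lambda>0$, the matrix

$$R_\lambda=\lambda(L+\lambda I)^{-1}$$

is symmetric, entrywise nonnegative and stochastic.

**Probes.** Let $J=\lceil\log_2\kappa\rceil$, and call $m,2m,\dots,2^{J-1}m$ the *dyadic scales*. Put $Z=(100n)^2$ and $r=\lceil C\Lambda^2\rceil$. The agents draw $\xi^1,\dots,\xi^r\in\mathbb R^n$ with independent entries distributed as $\min\{1/U,Z\}$, where $U$ is uniform on $(0,1)$.

The $l$-th *probe* at scale $\lambda$ is any vector $h^l$ with

$$\|(I+L/\lambda)h^l-\xi^l\|_\infty\le\tfrac12. \tag{3}$$

Since $\xi^l\ge1$, we have, entrywise,

$$\tfrac12R_\lambda\xi^l\le h^l\le\tfrac32R_\lambda\xi^l,\qquad (L+\lambda I)h^l\ge0. \tag{4}$$

Lemma 5 shows how to compute the probes.

**The forest.** Choose scales $\lambda_k=K^k\lambda_0$, $0\le k\le D$, with $K\ge2$ and $D\ge1$, such that $\lambda_0,\dots,\lambda_{D-1}$ are dyadic and $\lambda_D\ge m\kappa$. Then $D\le J\le\Lambda$. For $k<D$, let $\Phi_k(i)\in\mathbb R^{(k+1)r}$ list the natural logarithms, at agent $i$, of all probes at scales $\lambda_0,\dots,\lambda_k$. For each integer vector $z$, called a *label*, set

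$$\psi_z(i)=\text{length of }\{s\in[0,1):\lfloor\Phi_k(i)+s\mathbf 1\rfloor=z\}. \tag{5}$$

Split each nonzero $\psi_z$ into its restrictions to the connected components of its support. These restrictions are the *nodes* on level $k$. We write $\psi_a$ for the function of node $a$ and $S_a$ for its support.

For $k\ge1$, dropping the last $r$ coordinates of the label determines a unique parent $a^-$ whose support contains $S_a$. Each node $a$ on level $D-1$ has one leaf child $b$ for each $i\in S_a$. We put $i(b)=i$ and let $\psi_b$ be the restriction of $\psi_a$ to $\{i\}$.

The functions of the roots sum to one, and the function of each inner node is the sum of those of its children. Each coordinate of the floor in (5) changes at most once as $s$ varies. Hence every agent lies in at most $Q=Dr+1$ supports on each level.

Define the *mass* and *stiffness* of a node by

$$\mu_a=\sum_i\psi_a(i),\qquad c_a=2Q(D+1)\big(\mathcal D(\psi_a)+\lambda_0\mu_a\big).$$

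For a family $Y$ of vectors $Y_a\in\mathbb R^p$, with $Y_{a^-}=0$ when $a$ is a root, put

$$\mathcal T(Y)=\sum_ac_a\|Y_a-Y_{a^-}\|^2,\qquad (PY)_i=\sum_{\text{leaves }b:\ i(b)=i}\mu_bY_b.$$

The weights in the last sum add up to one.

**The iteration.** SFM starts at $\theta=0$. At the current $\theta$, agent $i$ forms

$$\ell_i(u)=f_i(\theta_i+u)-f_i(\theta_i)+\langle(L\theta)_i,u\rangle,$$

so that $F(\theta+x)-F(\theta)=\frac12\mathcal D(x)+\sum_i\ell_i(x_i)$. Let $G=\max_i\|\nabla\ell_i(0)\|$. If $G=0$, then $\theta$ is optimal. Otherwise consider the *forest problem*

$$Y^*=\arg\min_Y\ \tfrac12\mathcal T(Y)+\sum_{\text{leaves }b}\mu_b\,\ell_{i(b)}(Y_b). \tag{6}$$

With $\alpha=CK\Lambda^{12}$ as in Lemma 3, SFM finds $Y$ such that

$$\|PY-PY^*\|\le\delta G/m,\qquad \delta=1/(32\alpha\kappa), \tag{7}$$

and replaces $\theta$ by $\theta+PY$. Sections IV and V give two ways to achieve (7).

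## III. Proof of convergence for SFM

We first show that agents with similar probes have overlapping rows in $R_\lambda$.

**Lemma 1.** *With probability at least $1-1/(n\kappa)$, the following holds for every dyadic $\lambda$, all agents $i,j$, and every choice of probes. If $|\ln h^l_i-\ln h^l_j|\le2$ for all $l$, then*

$$\sum_v\min\{R_\lambda(i,v),R_\lambda(j,v)\}\ge1/200.$$

*Proof.* Fix rows $\pi=R_\lambda(i,\cdot)$ and $\pi'=R_\lambda(j,\cdot)$ that violate the conclusion, and fix one vector $\xi=\xi^l$. Its entries have mean $\bar\xi=1+\ln Z$, and $800n\bar\xi\le Z$. Let

$$A=\{v:\pi_v\ge50\pi'_v\ \text{ and }\ \pi_v\ge1/(4n)\}.$$

Each condition excludes $\pi$-mass at most $1/4$, so $\pi(A)\ge1/2$. For $v\in A$, consider the event

$$\pi_v\xi_v\ge200\bar\xi,\qquad \sum_{u\ne v}(\pi_u+\pi'_u)\xi_u\le4\bar\xi.$$

By independence and Markov's inequality, its probability is at least $\pi_v/(400\bar\xi)$. These events are disjoint, so one of them occurs with probability at least $1/(800\bar\xi)$. In that case,

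$$\langle\pi',\xi\rangle\le\pi_v\xi_v/50+4\bar\xi\le\langle\pi,\xi\rangle/25,$$

and (4) gives $h^l_i/h^l_j\ge25/3>e^2$. A union bound over pairs and scales bounds the failure probability by $n^2Je^{-r/(800\bar\xi)}\le1/(n\kappa)$. ∎

We assume this event from now on. It does not involve the losses. For $k<D$, define

$$\Gamma_k(i)=\lambda_k+\sum_\phi\sum_jW_{ij}\min\{1,(\phi_i-\phi_j)^2\},$$

where $\phi$ runs over the coordinates of $\Phi_k$. This function controls the stiffnesses. It may be large at individual agents, but its local averages are small.

**Lemma 2.** *For every node $a$ on level $k<D$ and every $0<\lambda\le\lambda_k$,*

$$c_a\le CQD\sum_{i\in S_a}\Gamma_k(i),\qquad R_\lambda\Gamma_k\le CQ\Lambda\lambda_k\quad\text{entrywise}.$$

*Proof.* The length in (5) is the positive part of

$$\min\{1,\min_t(z_t+1-\Phi_{k,t}(i))\}-\max\{0,\max_t(z_t-\Phi_{k,t}(i))\}.$$

It lies in $[0,1]$ and is 2-Lipschitz in $\Phi_k(i)$ for the maximum norm. Splitting into components does not change its values on $S_a$ or on the neighbors of $S_a$. Therefore $\mathcal D(\psi_a)+\lambda_0\mu_a\le4\sum_{i\in S_a}\Gamma_k(i)$, which proves the first bound.

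Let $\phi=\ln h$ for a probe at scale $\lambda'\le\lambda_k$. By (4), $\sum_jW_{ij}(e^{\phi_j-\phi_i}-1)\le\lambda'$. Since $e^t-1\ge t+\frac13\min\{1,t^2\}$,

$$\sum_jW_{ij}\min\{1,(\phi_i-\phi_j)^2\}\le3\lambda'+3(L\phi)_i.$$

Also $1/2\le h\le3Z/2$, so $R_\lambda L\phi=\lambda(\phi-R_\lambda\phi)\le\lambda\ln(3Z)$. Apply $R_\lambda$ to the displayed inequality and sum over the fewer than $Q$ coordinates. ∎

The next lemma compares the network with the forest. In part (b), every leaf receives *exactly* the value of its agent. This is what allows arbitrary convex losses.

**Lemma 3.** *With $\alpha=CK\Lambda^{12}$, the following hold.*

*(a) Every $Y$ satisfies $\mathcal D(PY)+\lambda_0\|PY\|^2\le\mathcal T(Y)$.*

*(b) For every $x\in(\mathbb R^p)^n$ there is $Y$ with $Y_b=x_{i(b)}$ at all leaves and $\mathcal T(Y)\le\alpha(\mathcal D(x)+\lambda_0\|x\|^2)$.*

*Proof.* (a) Telescoping along the forest gives $PY=\sum_a\psi_a\,(Y_a-Y_{a^-})$. At most $2Q(D+1)$ of the functions $\psi_a$ are nonzero at either end of a given link. Apply the Cauchy–Schwarz inequality at each link and at each agent, and use $\psi_a^2\le\psi_a$.

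(b) Write $R_k=R_{\lambda_k}$ and $x^k=R_kx$, and define

$$V_k(i)=\sum_vR_k(i,v)\|x_v-x^k_i\|^2,$$

$$\gamma_k(i)=\|x_i-x_i^k\|^2+\frac1{\lambda_k}\sum_jW_{ij}\|x_i^k-x_j^k\|^2.$$

We claim that

$$V_k=R_k\gamma_k,\qquad \sum_i\gamma_k(i)\le2\mathcal D(x)/\lambda_k. \tag{8}$$

Let $|x|^2$ denote the function $i\mapsto\|x_i\|^2$. Then $V_k=R_k|x|^2-|x^k|^2$, $Lx^k=\lambda_k(x-x^k)$, and

$$(L|x^k|^2)_i=2\langle x_i^k,(Lx^k)_i\rangle-\sum_jW_{ij}\|x^k_i-x^k_j\|^2.$$

Together these give $(I+L/\lambda_k)V_k=\gamma_k$, the first claim. On an eigenspace of $L$ with eigenvalue $t$, the quadratic form $\sum_i\gamma_k(i)$ has multiplier $(t^2+2\lambda_kt)/(t+\lambda_k)^2\le2t/\lambda_k$. This gives the second.

Let $a$ be on level $k<D$, and let $i,j\in S_a$. By (5), $\|\Phi_k(i)-\Phi_k(j)\|_\infty\le2$, so the measure $\min\{R_k(i,\cdot),R_k(j,\cdot)\}$ has mass at least $1/200$. The triangle inequality in $L^2$ of this measure gives

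$$\|x^k_i-x^k_j\|\le\sqrt{200}\,\Big(\sqrt{V_k(i)}+\sqrt{V_k(j)}\Big).$$

Set $Y_a=x^k_j$, where $j$ minimizes $V_k$ over $S_a$. Then

$$\|Y_a-x^k_i\|^2\le800\,V_k(i)\qquad\text{for all }i\in S_a. \tag{9}$$

Set $Y_b=x_{i(b)}$ at the leaves. We bound $\mathcal T(Y)$ level by level.

*Levels $1\le k<D$.* The identity $R_k-R_{k-1}=(1-1/K)R_k(I-R_{k-1})$ and Jensen's inequality give $\|x_i^k-x_i^{k-1}\|^2\le(R_k\gamma_{k-1})(i)$. With (8) and (9), for every $i\in S_a$,

$$\|Y_a-Y_{a^-}\|^2\le Ce_k(i),\qquad e_k=R_k\gamma_k+R_{k-1}\gamma_{k-1}+R_k\gamma_{k-1}.$$

By Lemma 2, the level contributes at most $CQ^2D\langle\Gamma_k,e_k\rangle$. Using symmetry, move $R_k$ and $R_{k-1}$ onto $\Gamma_k$. Lemma 2 and (8) then bound the contribution by

$$CQ^3D\Lambda\lambda_k\sum_i\big(\gamma_k(i)+2\gamma_{k-1}(i)\big)\le CQ^3D\Lambda K\,\mathcal D(x).$$

*Roots.* For $i\in S_a$, (9) gives $\|Y_a\|^2\le C(V_0(i)+\|x_i^0\|^2)=C(R_0|x|^2)(i)$. The same argument bounds the contribution by $CQ^3D\Lambda\lambda_0\|x\|^2$.

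*Leaves.* Here $c_b\le CQD\lambda_D\mu_b$, and (9) gives

$$\|Y_b-Y_{b^-}\|^2\le C(\gamma_{D-1}+V_{D-1})(i(b)).$$

The leaf masses at each agent sum to one. By (8), the contribution is at most $CQDK\,\mathcal D(x)$.

Summing over the levels gives the factor $CKD^2Q^3\Lambda$. Finally, $D\le\Lambda$ and $Q=O(\Lambda^3)$. ∎

**Lemma 4.** *If $\lambda_0\le2m$, each iteration of SFM multiplies $\sqrt{F(\theta)-F^*}$ by at most $1-1/(32\alpha)$.*

*Proof.* Let $g=F(\theta)-F^*$ and $x=\theta^*-\theta$. Strong convexity gives $\mathcal D(x)+m\|x\|^2\le2g$, and we also have $\sum_i\ell_i(x_i)\le-g$.

Take $Y$ from Lemma 3(b), so that $\mathcal T(Y)\le4\alpha g$. Since $\ell_i$ is convex and $\ell_i(0)=0$, the objective of (6) at $tY$, for $t=1/(4\alpha)$, is at most

$$2\alpha gt^2-tg=-g/(8\alpha).$$

By Lemma 3(a) and Jensen's inequality, $F(\theta+PY^*)-F(\theta)$ is at most the optimal value of (6). An exact step therefore multiplies $\sqrt g$ by at most $1-1/(16\alpha)$.

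The gradient of $F$ is $m\kappa$-Lipschitz, so $\|\nabla F\|^2\le2m\kappa(F-F^*)$. Hence $\sqrt{F-F^*}$ is $\sqrt{m\kappa/2}$-Lipschitz, and $G\le\sqrt{2m\kappa g}$. The error allowed by (7) adds at most $\delta\kappa\sqrt g=\sqrt g/(32\alpha)$. ∎

## IV. Proof of the communication bound

Each node $a$ is stored at a leader in $S_a$. A *sweep* of a level broadcasts a vector from each leader to its support, or sums vectors over each support. The leader of a child lies in the support of its parent, so sweeps carry all communication within the forest.

**Lemma 5.** *The probes and the forest can be built with $|\mathcal E|\Lambda^{O(1)}$ interactions, and a sweep takes $n\Lambda^{O(1)}$ interactions, under arbitrary finite delays. Alternatively, each of these tasks can be done in $(\sqrt n+\Delta)\Lambda^{O(1)}$ epochs.*

*Proof.* Suppose first that the probes needed for a forest are known. Neighbors exchange their probe values. For each level, form the graph whose vertices are the pairs $(i,z)$ with $\psi_z(i)>0$, joining $(i,z)$ to $(j,z)$ when $i$ and $j$ are neighbors. Its components are the supports $S_a$, and each real link carries at most $Q$ of its edges.

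The asynchronous algorithm of [19] finds spanning trees and leaders for these components with $O(Q|\mathcal E|+Qn\log(Qn))$ messages. A sweep along the trees uses $O(Qn)$ messages. Attaching labels to messages costs another factor $O(Q)$. Sweeps also compute $\mu_a$ and $c_a$. Acknowledgments on a global spanning tree separate consecutive stages, so no clock is needed.

For the bound on epochs, we use a standard fact about synchronous networks with $n'$ vertices and diameter $\Delta'$. The components of a subgraph can be identified, and sums and broadcasts performed in all of them, in $(\sqrt{n'}+\Delta')\log^{O(1)}n'$ rounds [20], [21]. Apply this after attaching every pair $(i,z)$ to agent $i$ in the real network. Then $n'\le(Q+1)n$ and $\Delta'\le\Delta+2$. Each round can be simulated in $O(Q^2)$ epochs.

It remains to compute the probes, which we do in decreasing order of scale. The vector $R_\lambda\xi^l$ minimizes

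$$\tfrac12\mathcal D(h)+\tfrac\lambda2\|h-\xi^l\|^2.$$

This is an instance of (1) with modulus $\lambda$, and relative accuracy $(n\kappa)^{-C}$ implies (3). At the largest dyadic scale, $\lambda\ge w$, so $O(\Lambda)$ gradient steps suffice.

At a smaller scale, use the forest with $K=2$ and $\lambda_0=2\lambda$. It needs only probes that are already known. Problem (6) is now scalar and quadratic, so elimination solves it exactly with one upward and one downward pass. By Lemma 4, with $\lambda$ in place of $m$, $\Lambda^{O(1)}$ iterations suffice. Lemma 1 covers every choice of probes, so this adaptive computation does not affect its conclusion. ∎

From now on, $\lambda_0=m$. Put $s_a=c_a/\mu_a$. Since $\mathcal D(\psi_a)\le w\mu_a$, we have $m\le s_a\le Cm\kappa\Lambda^4$.

For a leaf $b$, let $H_b=\ell_{i(b)}$. Define, from the leaves upward,

$$E_a(z)=\min_y\Big\{H_a(y)+\frac{s_a}2\|y-z\|^2\Big\},\qquad H_a=\sum_{b:\,b^-=a}\frac{\mu_b}{\mu_a}E_b, \tag{10}$$

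and let $y_a(z)$ be the minimizer. Dynamic programming gives $Y_a^*=y_a(Y^*_{a^-})$.

By induction and the standard properties of Moreau envelopes, all these functions are convex with $M$-Lipschitz gradients, each $y_a$ is nonexpansive, and

$$\nabla E_a(z)=s_a(z-y_a(z)),\qquad \|\nabla E_a(z)\|\le\|\nabla H_a(z)\|\le G+M\|z\|.$$

Consequently, with $\rho_k=(4\kappa)^kG/m$,

$$\|z\|\le\rho_k\quad\Longrightarrow\quad\|y_a(z)\|\le\rho_{k+1}/2. \tag{11}$$

**Lemma 6.** *Condition (7) can be met with $(p\Lambda)^{O(D)}$ sweeps and gradient evaluations per agent.*

*Proof.* Let $\eta_k=(6\kappa)^{-k}\delta G/(2\sqrt n)$. We construct a routine for each node $a$ on level $k$. Given $\|z\|\le\rho_k$, it returns $y$ with

$$\|y\|\le\rho_{k+1},\qquad\|y-y_a(z)\|\le\eta_k/s_a.$$

In particular, it evaluates $\nabla E_a(z)$ with error at most $\eta_k$.

Write $s=s_a$ and $\eta=\eta_{k+1}$, and let $\varphi$ be the function minimized in (10). It is $s$-strongly convex with a $2\kappa s$-Lipschitz gradient. On the ball of radius $\rho_{k+1}$, the node can compute a vector $v$ within $\eta$ of $\nabla\varphi(y)$. An inner node does so by calling its children once, and a leaf evaluates its own gradient.

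Run the ellipsoid method from this ball, using bisection if $p=1$. At a center outside the ball, make a cut that keeps the ball. At a center $y$ inside it, keep $\{u:\langle v,u-y\rangle\le0\}$, and stop if $v=0$. Return the queried center with the smallest $\|v\|$.

Consider the small ball of radius $\eta/(2\kappa s)$ around $y_a(z)$. By (11) it lies in the initial ball, and $\|\nabla\varphi\|\le\eta$ on it. After

$$T=O\big(p^2\log(\rho_{k+1}\kappa s/\eta)\big)=O(p^2D\Lambda)$$

steps, the ellipsoid has less volume than the small ball. Unless the method has stopped, some gradient cut, at a center $y$, has discarded a point $u$ of the small ball. For that cut, $\langle v,y-u\rangle<0$, so

$$s\|y-u\|^2\le\langle\nabla\varphi(y)-\nabla\varphi(u),y-u\rangle\le2\eta\|y-u\|.$$

It follows that $\|v\|\le(4\kappa+2)\eta$. In either case the returned center satisfies $\|\nabla\varphi\|\le(4\kappa+3)\eta\le\eta_k$, as required.

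Now call the routine at the roots with $z=0$, and then on each level with the values just found for the parents. By nonexpansiveness, every $Y_a$ is within $\sum_k\eta_k/m\le2\eta_0/m$ of $Y^*_a$. This implies (7).

All nodes on a level take their steps together, idling when necessary. The number of sweeps, and of evaluations per leaf, is $O(DT^{D+1})$. Each agent has at most $Q$ leaves. ∎

**Theorem 1 (SFM needs almost-linear communication).** *For an integer $d\ge1$, let $B=\kappa^{1/d}(p\Lambda)^{Cd}$. With probability at least $1-1/(n\kappa)$, SFM finds an $\varepsilon$-solution of (1) with at most $B\log(1/\varepsilon)$ gradient evaluations per agent and*

$$|\mathcal E|\,B\log(1/\varepsilon)$$

*interactions, under arbitrary finite delays. With the alternative routing of Lemma 5, it finishes within $(\sqrt n+\Delta)B\log(1/\varepsilon)$ epochs. A suitable $d$ gives (2).*

*Proof.* Take $\lambda_0=m$, $K=2^{\lceil J/d\rceil}\le4\kappa^{1/d}$ and $D=\lceil J/\log_2K\rceil\le d$. These scales meet the requirements of Section II. By Lemma 4, $O(K\Lambda^{12}\log(1/\varepsilon))$ iterations suffice.

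Each iteration computes $L\theta$ with one interaction per link, computes $G$ on a breadth-first or other global spanning tree, and applies Lemma 6. For the epoch bound we use the breadth-first tree. Lemma 5 gives the stated costs. For (2), take $d=\lceil\sqrt{\log\kappa/\log(p\Lambda)}\rceil$. ∎

## V. Proof of the time bound

Now take $K=2$ and $\lambda_0=m$, so that $\alpha=\Lambda^{O(1)}$. Nested search is too costly at this depth, so we solve (6) by path following.

We use four standard facts about a random vector $U$ with log-concave density on a ball in $\mathbb R^p$.

- **(L1)** The log-density, evaluated at $U$, has variance at most $p$ [22].
- **(L2)** The fourth central moment of a linear function of $U$ is at most $C$ times its squared variance [23].
- **(L3)** If the negative log-density $V$ is $t$-strongly convex with minimizer $u$, then $\mathbb E\|U-u\|^2\le p/t$. Indeed, integration by parts gives $\mathbb E\langle\nabla V(U),U-u\rangle\le p$.
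- **(L4)** Suppose $V$ can be evaluated up to an additive constant and oscillates by at most $\Omega\ge2$. Then the covariance $\Sigma$ can be estimated within a factor $1\pm\sigma$, and the mean within $\sigma$ in the norm $\|\Sigma^{-1/2}\cdot\|$. With failure probability $\zeta$, this takes time $\mathrm{poly}(p,1/\sigma,\log\Omega,\log(1/\zeta))$, by rounding and sampling [23], [24].

**Lemma 7.** *Given values and gradients of the losses, condition (7) can be met with probability at least $1-\zeta$ in time $n\,\mathrm{poly}(p,\Lambda,\log(1/\zeta))$.*

*Proof.* Join the roots under a node whose value is fixed at zero. Connect each set of siblings to its parent by a balanced binary tree, whose new inner nodes copy the parent's value. This leaves (6) unchanged. The resulting tree has $N\le n\Lambda^{O(1)}$ nodes and $D'=O(\Lambda^2)$ levels. The index $b$ always denotes a leaf.

*Step 1: the path.* By (11), $\|Y_b^*\|<\rho_{D+1}$. Let $g_b$ equal $\mu_b\ell_{i(b)}$ on the ball of radius $\rho_{D+1}$ and $+\infty$ outside it.

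Given forces $y=(y_b)$, let $Y(y)$ minimize $\frac12\mathcal T(Y)+\sum_b\langle y_b,Y_b\rangle$, and write $x_b=Y_b(y)$. The map $Y(\cdot)$ is linear, and

$$\sum_b\langle y_b,x_b\rangle=-\mathcal T(Y),\qquad y_b=-c_b(Y_b-Y_{b^-}). \tag{12}$$

Moreover, $Y^*=Y(y^*)$, where $y_b^*=\nabla g_b(Y_b^*)$.

For a temperature $\tau>0$, let $X_b$ and $\Sigma_b$ be the mean and covariance of the density proportional to $\exp((\langle y_b,u\rangle-g_b(u))/\tau)$. Define

$$\|v\|_b=\|\Sigma_b^{-1/2}v\|,\qquad z_b=x_b-X_b,\qquad\beta_b=\|z_b\|_b.$$

Suppose that all $\beta_b\le1$. Let $u_b$ be the mode of this density, so that $y_b\in\partial g_b(u_b)$. By (L3), $\|x_b-u_b\|^2\le4p\tau/(m\mu_b)$. Monotonicity of $\partial g_b$ and (12) give

$$\mathcal T(Y-Y^*)\le\sum_b\langle y_b-y_b^*,u_b-x_b\rangle.$$

Since $\sum_b\|y_b-y_b^*\|^2/c_b\le\mathcal T(Y-Y^*)$, the Cauchy–Schwarz inequality and Lemma 3(a) yield

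$$m\|PY-PY^*\|^2\le\mathcal T(Y-Y^*)\le\sum_bc_b\|u_b-x_b\|^2\le CNp\kappa\Lambda^4\tau. \tag{13}$$

It therefore suffices to keep all $\beta_b\le1$ while lowering $\tau$ to $(G^2/m)(np\kappa)^{-C}$.

*Step 2: stability.* When the parameters of a density vary, let $S$ be the derivative of its exponent. Then

$$\dot X=\operatorname{Cov}(U,S),\qquad v^\top\dot\Sigma v=\operatorname{Cov}(\langle v,U-X\rangle^2,S).$$

Apply Cauchy–Schwarz with (L1) and (L2), and integrate. For $e$ below an absolute constant, this gives two estimates, with errors in $X_b$ measured in $\|\cdot\|_b$:

- If $y_b$ changes by $y'_b$ with $\|\Sigma_b^{1/2}y'_b\|/\tau\le e$, then $\Sigma_b$ changes by a factor $1\pm O(e)$, and $X_b$ changes by $\Sigma_by'_b/\tau+O(e^2)$.
- If $\ln\tau$ changes by $e/\sqrt p$, then $\Sigma_b$ changes by a factor $1\pm O(e)$, and $X_b$ changes by $O(e)$.

*Step 3: centering.* Fix a small absolute constant $\epsilon_0$ and a large one $C_1$. Put

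$$\nu=\frac{\ln(4C_1N)}{\epsilon_0},\qquad\sigma=\frac{\epsilon_0}\nu,\qquad\omega_b=\exp(\nu\beta_b),\qquad\Psi=\sum_b\omega_b.$$

We maintain $\Psi\le4C_1N$, which implies $\beta_b\le\epsilon_0$. Suppose we hold estimates satisfying

$$(1-\sigma)\Sigma_b\preceq\hat\Sigma_b\preceq(1+\sigma)\Sigma_b,\qquad\|\hat z_b-z_b\|_b\le\sigma. \tag{14}$$

Define $\hat\beta_b=\|\hat\Sigma_b^{-1/2}\hat z_b\|$ and $\hat\omega_b=\exp(\nu\hat\beta_b)$. Then $\hat\beta_b=\beta_b+O(\sigma)$ and $\hat\omega_b=(1+O(\epsilon_0))\omega_b$. Let

$$t_b=\frac{\sigma\hat\omega_b}{\|\hat\omega\|},\qquad v_b=-\frac{t_b\hat z_b}{\max\{\hat\beta_b,1/\nu\}}.$$

A *centering step* adds to $Y$ the minimizer $Y'$ of

$$\tfrac12\mathcal T(Y')+\frac\tau2\sum_b\|\hat\Sigma_b^{-1/2}(Y'_b-v_b)\|^2. \tag{15}$$

The corresponding increments $x'_b=Y'_b$ and $y'_b$ satisfy $x_b'-\hat\Sigma_by'_b/\tau=v_b$. Define

$$e_b^2=\|\hat\Sigma_b^{-1/2}x_b'\|^2+\|\hat\Sigma_b^{1/2}y'_b/\tau\|^2.$$

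By (12), $\sum_b\langle x_b',y'_b\rangle\le0$. Hence

$$\sum_be_b^2\le\sum_b\|\hat\Sigma_b^{-1/2}v_b\|^2\le\sum_bt_b^2=\sigma^2. \tag{16}$$

By Step 2, the new residual is $z_b+v_b+O(\sigma e_b)$, and the norm $\|\cdot\|_b$ changes by a factor $1+O(e_b)$. Thus

$$\beta_b^+\le\|z_b+v_b\|_b+O(\epsilon_0e_b).$$

If $\hat\beta_b\ge1/\nu$, then $t_b\le\beta_b$ and $\hat z_b/\hat\beta_b=z_b/\beta_b+O(\epsilon_0)$, so $\|z_b+v_b\|_b\le\beta_b-3t_b/4$. Otherwise $\omega_b\le4$ and $\|z_b+v_b\|_b\le\beta_b+2t_b$.

These upper bounds change each exponent $\nu\beta_b$ by $O(\epsilon_0)$. Expanding the exponentials gives

$$\Psi^+-\Psi\le\nu\sum_b\omega_b\big(-t_b/2+C\epsilon_0e_b\big)+C\nu\sum_bt_b\le-\frac{\epsilon_0}4\|\omega\|+C\epsilon_0\sqrt N.$$

The second inequality uses (16) and $\sum_b\omega_bt_b\ge(1-O(\epsilon_0))\sigma\|\omega\|$. Since $\|\omega\|\ge\Psi/\sqrt N$, for large enough $C_1$ we get

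$$\Psi^+-C_1N\le\Big(1-\frac{\epsilon_0}{4\sqrt N}\Big)(\Psi-C_1N). \tag{17}$$

Start with $y=0$ and $\tau=(G^2/m)2^{C\Lambda^2}$. Each density is then within a factor $1\pm\sigma$ of the uniform density on a centered ball. Hence $\beta_b=O(\sigma)$ and $\Psi\le2C_1N$.

A *phase* first lowers $\ln\tau$ by $\sigma/\sqrt p$, which at most doubles $\Psi$ by Step 2. It then takes $O(\sqrt N)$ centering steps. By (17), these keep $\Psi\le4C_1N$ and restore $\Psi\le2C_1N$. After $\mathrm{poly}(p,\Lambda)$ phases we reach the temperature required in Step 1.

*Step 4: a phase in nearly linear time.* Each $v_b$ is a vector stored at leaf $b$ times the common scalar $t=1/\|\hat\omega\|$. Eliminate the variables of (15) from the leaves upward. This expresses $Y'_a$ as a linear function of $(Y'_{a^-},t)\in\mathbb R^{p+1}$. It also expresses $\sum_{b\text{ below }a}e_b^2$ as a quadratic form $q_a(Y'_{a^-},t)$.

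Store this map, this form, and the eliminated quadratic objective at each node. They depend only on the estimates below the node, and can be recomputed from its children in time $\mathrm{poly}(p)$. Also maintain the sum $\|\hat\omega\|^2$.

Give each node a buffer in $\mathbb R^{p+1}$. A centering step only adds $(0,t)$ to the root's buffer. *Flushing* a node applies its map to its buffer, adds the resulting pair to its children's buffers, and empties its own. At a leaf, it updates the stored $x_b$ and $y_b$.

Let $\vartheta=\sigma/(CD')$. After each step, apply the following rules while some node has $q_a(\text{buffer})>\vartheta^2$:

- If it is an inner node, flush it.
- If it is a leaf, flush the whole path from the root down to it. Renew its estimates to accuracy $\sigma/4$ by (L4), and recompute the stored data along the path.

Estimates below a node change only when its buffer and those of its ancestors are empty. By linearity, the buffers therefore represent the steps exactly. Once the rules stop, the displacement of a leaf since its last renewal is a sum of at most $D'$ buffered contributions. Each has size at most $\vartheta$ in the norm defining $e_b$. By Step 2, (14) holds for the next step.

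Each step passes through each buffer once. When node $a$ triggers a rule, the values $\sqrt{q_a}$ of the steps in its buffer sum to more than $\vartheta$. By (16), one step contributes at most $\sigma\sqrt N$ to the sum of these values over a level. The $O(\sqrt N)$ steps of a phase thus trigger at most

$$O\big(\sqrt N\cdot D'\sigma\sqrt N/\vartheta\big)=O(D'^2N)$$

rules. Each costs $D'\,\mathrm{poly}(p)$ operations and at most one use of (L4). At a change of temperature, we flush all nodes and renew all estimates.

Finally, (12) and (13) bound the forces, so $\log\Omega=O(\Lambda^2+\log p)$ in (L4). A union bound over the $n\,\mathrm{poly}(p,\Lambda)$ estimates completes the proof. ∎

**Theorem 2 (SFM runs in nearly linear time).** *With probability at least $1-2/(n\kappa)$, SFM finds an $\varepsilon$-solution of (1) using*

$$|\mathcal E|\,\mathrm{poly}\big(p,\log(n\kappa/\varepsilon)\big)$$

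*operations and evaluations of the losses and their gradients. It can also be run on the network with $(|\mathcal E|+n\Delta)\,\mathrm{poly}(p,\log(n\kappa/\varepsilon))$ interactions.*

*Proof.* The construction in Lemma 5 takes sequential time $|\mathcal E|\Lambda^{O(1)}$, with components found by graph search. By Lemma 4, $O(\Lambda^{12}\log(1/\varepsilon))$ iterations suffice. Apply Lemma 7 in each, dividing a failure probability of $1/(n\kappa)$ among them.

For the second claim, one agent collects the forest and runs Lemma 7. Each evaluation of a remote loss, and each delivery of an update, costs $O(\Delta)$ interactions. ∎

Because $\kappa$ enters only through its logarithm, Theorem 2 extends to losses that are neither smooth nor strongly convex. Suppose they are convex and $A$-Lipschitz, and that (1) has a minimizer of norm at most $\rho$. Replace each loss by its Moreau envelope with stiffness $nA^2/\varepsilon$, and add $\varepsilon\|\theta_i\|^2/(2\rho^2)$.

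The first change lowers $F$ by at most $\varepsilon/2$, and the second raises its minimum by at most $\varepsilon/2$. We therefore reach additive error $2\varepsilon$ in time $|\mathcal E|$ times a polynomial in $p$ and in the logarithms of $n,w,A,\rho$ and $1/\varepsilon$. The required oracle is the local proximal step that DJAM also uses.

## VI. Field estimation example

**Setup.** Consider a vector version of the robust estimation problem in [1]. Sensors form a connected network of bounded degree with unit weights. Sensor $i$ takes a noisy reading $o_i$ of $A_i\theta_i$, where $\|A_i\|\le1$ and $p$ is fixed. The matrices may be singular or zero, so a sensor may need distant readings to estimate its own field value.

With a Huber penalty $\phi$ and a weak Gaussian prior, the losses are

$$f_i(\theta_i)=\phi(o_i-A_i\theta_i)+\frac{1}{2n^2}\|\theta_i\|^2.$$

Here $m=n^{-2}$ and $\kappa=\Theta(n^2)$.

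**Results: comparing the guarantees.** For inverse-polynomial accuracy, and omitting logarithmic factors, the bounds valid on all such networks are as follows.

| Method | Single-neighbor interactions |
|---|---|
| DJAM [1] | $n^3$ |
| Accelerated methods [3], [4] | $n^2$ |
| SFM, Theorem 1 | $n\cdot2^{O(\sqrt{\log n\log\log n})}$ |

In general, each sensor's estimate depends on readings held by others. Every sensor must therefore interact at least once, and $n/2$ interactions are necessary. SFM is within a factor $n^{o(1)}$ of this bound. The comparison is asymptotic: the logarithmic exponents in our analysis are large, and we make no claim about speed on small networks.
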